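# A Short Proof of the Approximation Guarantees for Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization (IM), seeds are chosen in $r$ batches of size $b$, and each cascade is observed before the next batch is chosen. Huang et al. (2020) showed that an adaptive submodular objective can be approximated, in expectation and with high probability, by a policy whose steps are nearly greedy only on average. For IM this gives the ratio $1-\mathrm e^{\rho_b(\varepsilon-1)}$, where $\rho_b=1-(1-1/b)^b$. We derive both guarantees, with the original constants, from one deterministic inequality whose proof is a four-line induction. It bounds the loss of a policy over all realizations by an expected product along a single run with reweighted observations. The same inequality gives the high-probability ratio for adaptive IM with any number of batches.

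## 1 Introduction

An advertiser who distributes free samples in a social network can give out a few, watch the word spread, and place the rest accordingly. This is the adaptive form of the IM problem of Kempe et al. [11]. Golovin and Krause [6] showed that greedy selection is a $(1-1/\mathrm e)$-approximation for it. In practice the greedy step is carried out by sampling, so it occasionally returns a poor batch.

The main theorem of Huang et al. [10] allows such errors. If step $i$ achieves on average a fraction $\alpha_i$ of the best marginal gain, and $\alpha$ is the mean of the $\alpha_i$, then the policy has expected ratio $1-\mathrm e^{-\alpha}$. With probability $1-\delta$ over its coins, the exponent loses at most $\sqrt{\ln(1/\delta)/(2r)}$. These are Theorems 1 and 2 of [10], and Theorem 3 there applies them to the IM framework AdaptGreedy.

**Contribution.** First, we give one short proof of this theorem (Section 3.3). Let $F(\omega)$ be the value of the policy with coins $\omega$, and let $\xi_i$ be the fraction achieved in step $i$. We show that

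$$1-\frac{F(\omega)}{\mathrm{OPT}}\le\tilde{\mathbb E}\Big[\prod_{i=1}^r\Big(1-\frac{\xi_i}{r}\Big)\Bigm|\omega\Big],$$

where $\tilde{\mathbb E}$ refers to a law of the observations that does not depend on the policy. The mean of the product gives the expected guarantee, and a higher moment gives the high-probability guarantee.

Second, we give a self-contained instantiation with the ratios and running times of Theorems 6 and 7 of [10] (Section 4). We also remove the requirement $r>\ln(1/\delta)/(2\varepsilon^2)$.

Third, we settle three points about the statements in [10] (Section 5). Two hypotheses must be read in the way the original analysis uses them, since the weaker readings are false. Also, the guarantee stated for the batch selector EPIC fails for very small $\varepsilon$. Our instantiation therefore uses another selector, and we claim no guarantee for EPIC itself. The proof of the main theorem does not depend on Sections 4 and 5.

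## 2 Preliminaries

### 2.1 Adaptive IM

Let $G$ be a directed graph with $n$ nodes and $m$ edges. In the independent cascade model, each edge is *live* independently with a given probability. A seed set $S$ activates the nodes it reaches along live edges, and $\sigma_G(S)$ is their expected number. Let $\mathrm{OPT}_b(G)$ be the maximum of $\sigma_G(S)$ over $|S|\le b$.

A policy chooses $k=rb$ seeds in $r$ batches. After each batch it sees the status of every edge that leaves an activated node. The *residual graph* $G_i$ is induced by the nodes still inactive before batch $i$.

### 2.2 Existing Solutions

The expected guarantee is proved in [10] through four lemmas on truncated and concatenated policies. The high-probability guarantee takes a second argument. It defines an aggregate ratio for each level of the decision tree and derives a new recursion for these ratios. It then conditions on the policy's behavior under all realizations at once, and applies a corollary of the Azuma–Hoeffding inequality.

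The difficulty is that $F(\omega)$ averages over exponentially many branches, whereas the hypothesis concerns one branch at a time. Lemma 2 below reduces the problem to one branch. After that we need only Markov's and Jensen's inequalities and the following fact.

**Hoeffding's lemma [9].** If $X$ takes values in an interval of length $c$, then $\mathbb E\,\mathrm e^{-sX}\le\exp(-s\,\mathbb EX+s^2c^2/8)$ for all real $s$.

## 3 Our Solution

### 3.1 Notations and Definitions

There is a finite set of *items*. A discrete random *realization* $\Phi$ assigns a state to each item. Selecting an item reveals its state, and a set $S$ of items has integrable utility $f(S,\Phi)\ge0$.

A *history* $h$ is a sequence of selected items with their states. We write $\Phi\sim h$ if $\Phi$ agrees with $h$, and consider only histories for which this has positive probability. Let $\operatorname{dom}h$ be the set of items in $h$, and let $heo$ be $h$ followed by item $e$ in state $o$. Define

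$$\begin{aligned}
p(o\mid h,e)&=\Pr[\Phi(e)=o\mid\Phi\sim h],\\
\Delta(e\mid h)&=\mathbb E[f(\operatorname{dom}h\cup\{e\},\Phi)-f(\operatorname{dom}h,\Phi)\mid\Phi\sim h],\\
M(h)&=\max_e\Delta(e\mid h).
\end{aligned}$$

We assume that $f$ is *adaptive monotone* and *adaptive submodular* [6]. Thus $0\le\Delta(e\mid h')\le\Delta(e\mid h)$ whenever $h'$ extends $h$. Repeating an item is allowed and gains nothing.

A deterministic policy maps histories to items. If it can produce $h$, it does so exactly when $\Phi\sim h$. Hence its next selection $e$ has conditional expected gain $\Delta(e\mid h)$ and shows state $o$ with probability $p(o\mid h,e)$.

A randomized policy is a family $\pi(\omega)$ of deterministic policies, where the coins $\omega$ are independent of $\Phi$. Let $F(\omega)$ be the expected utility, over $\Phi$, of the $r$ selections of $\pi(\omega)$. Let $\mathrm{OPT}$ be the largest expected utility of a policy with at most $r$ selections. It is attained by a deterministic policy.

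### 3.2 Adaptive Greedy Policy

Give each selection that the policy can make a *score* $\xi(h,e)\in[c_1,c_2]\subseteq[0,1]$ such that

$$\Delta(e\mid h)\ge\xi(h,e)\,M(h).\tag{1}$$

The score used in [10] is the ratio $\Delta(e\mid h)/M(h)$. Let $H_i$ be the history after $i$ steps, and let $\xi_i$ be the score of step $i$. The policy is *expected $(\alpha_1,\dots,\alpha_r)$-greedy* if

$$\mathbb E[\xi_i\mid H_{i-1}]\ge\alpha_i\qquad(1\le i\le r).\tag{2}$$

The coins used in different steps or branches need not be independent.

### 3.3 Approximation Guarantees

**Theorem 1.** *Let $\pi$ satisfy (2) and let $\delta\in(0,1)$. Put $\alpha=\frac1r\sum_i\alpha_i$, $c=c_2-c_1$ and $\tau=\sqrt{\ln(1/\delta)/(2r)}$. Then:*

1. *$\mathbb E\,F(\omega)\ge(1-\mathrm e^{-\alpha})\,\mathrm{OPT}$.*
2. *With probability at least $1-\delta$ over $\omega$, we have $F(\omega)\ge(1-\mathrm e^{-\alpha+c\tau})\,\mathrm{OPT}$.*

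Let $W(h)\ge0$ be the largest expected gain, given $\Phi\sim h$, from at most $r$ further adaptive selections. The budget here is $r$ whatever the length of $h$. Put

$$\bar W(h,e)=\sum_o p(o\mid h,e)\,W(heo).$$

The first lemma records two standard facts, in the spirit of [6].

**Lemma 1.** *For all $h$ and $e$, we have $W(h)\le rM(h)$ and $W(h)\le\Delta(e\mid h)+\bar W(h,e)$.*

*Proof (Lemma 1).* Take a continuation that attains $W(h)$. Each of its selections is made at an extension of $h$, so it gains at most $M(h)$ in conditional expectation. This gives the first bound.

By monotonicity, selecting $e$ after this continuation does not lower its expected gain. We obtain the same set of items by selecting $e$ first and then running the continuation. In that order the expected gain is at most $\Delta(e\mid h)+\bar W(h,e)$. ∎

Now weight each observation by the value it leaves behind:

$$q(o\mid h,e)=\frac{p(o\mid h,e)\,W(heo)}{\bar W(h,e)},$$

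with $q=p$ when $\bar W(h,e)=0$. In the *tilted run*, we draw $\omega$, execute $\pi(\omega)$, and answer each selection with a state drawn from $q$. Write $\tilde{\mathbb E}$ for expectation in this run, and put

$$Z=\prod_{i=1}^r(1-\xi_i/r),\qquad Y(\omega)=\tilde{\mathbb E}[Z\mid\omega].$$

**Lemma 2.** *For every $\omega$, we have $F(\omega)\ge(1-Y(\omega))\,\mathrm{OPT}$.*

*Proof (Lemma 2).* Fix $\omega$, and let $h$ be a history of length $i$ that $\pi(\omega)$ can produce. Let $g(h)$ be the true expected gain of the remaining $r-i$ steps. Let $z(h)\in[0,1]$ be the expectation of $\prod_{j>i}(1-\xi_j/r)$ in the tilted run started at $h$. We prove by backward induction that

$$g(h)\ge(1-z(h))\,W(h).$$

For $i=r$ both sides are zero. For $i<r$, let $e$ be the next item. Abbreviate $\Delta=\Delta(e\mid h)$, $\xi=\xi(h,e)$ and $\bar z=\sum_o q(o\mid h,e)\,z(heo)$, so that $z(h)=(1-\xi/r)\bar z$. Then

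$$\begin{aligned}
g(h)&=\Delta+\sum\nolimits_o p(o\mid h,e)\,g(heo)\\
&\ge\Delta+(1-\bar z)\,\bar W(h,e)\\
&\ge W(h)-\bar z\,(W(h)-\Delta)\\
&\ge W(h)-\bar z\,(1-\xi/r)\,W(h).
\end{aligned}$$

The first inequality is the induction hypothesis together with the definition of $q$. The second uses $\bar W(h,e)\ge W(h)-\Delta$. The third uses $\Delta\ge\xi M(h)\ge\xi W(h)/r$. This completes the induction.

At the empty history, $z(\emptyset)=Y(\omega)$. Moreover $F(\omega)=f_0+g(\emptyset)$ and $\mathrm{OPT}=f_0+W(\emptyset)$, where $f_0=\mathbb Ef(\emptyset,\Phi)\ge0$. The lemma follows. ∎

*Proof (Theorem 1).* In both the true and the tilted run, the probability of a history $h$ given $\omega$ is a product of two factors. One is the indicator that $\pi(\omega)$ makes the selections in $h$ when shown its states. The other, a product of $p$'s or of $q$'s, does not involve $\omega$. So the law of $\omega$ given $H_{i-1}=h$ is the same in both runs. Every history possible under $q$ is possible under $p$, and $\xi_i$ is determined by $\omega$ and $H_{i-1}$. Hence (2) also holds in the tilted run.

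Conditioning on $H_{r-1},\dots,H_0$ in turn gives

$$\mathbb EY=\tilde{\mathbb E}Z\le\prod_i(1-\alpha_i/r)\le\mathrm e^{-\alpha}.$$

With Lemma 2, this proves part 1.

For part 2 it suffices to show $\Pr[Y>\mathrm e^{-\alpha+c\tau}]\le\delta$. If $c=0$, then $Z\le\mathrm e^{-\alpha}$ always. Otherwise put $\lambda=4r\tau/c$. If $\lambda<1$, Markov's inequality bounds the probability by $\mathrm e^{-c\tau}\le\mathrm e^{-4r\tau^2}\le\delta$. If $\lambda\ge1$, then Jensen's inequality and the same successive conditioning, now with Hoeffding's lemma, give

$$\mathbb EY^\lambda\le\tilde{\mathbb E}Z^\lambda\le\tilde{\mathbb E}\prod_i\mathrm e^{-\lambda\xi_i/r}\le\exp\Big(-\lambda\alpha+\frac{\lambda^2c^2}{8r}\Big).$$

Markov's inequality now bounds the probability by $\exp(-\lambda c\tau+\lambda^2c^2/(8r))=\mathrm e^{-2r\tau^2}=\delta$. ∎

### 3.4 Solution Framework for Adaptive IM

In round $i$, AdaptGreedy [10] runs a randomized *selector* on $G_i$, seeds the batch $S_i$ it returns, and observes the cascade. If at most $b$ nodes remain, it takes them all and fills the batch with active nodes. Put $X_i=\sigma_{G_i}(S_i)/\mathrm{OPT}_b(G_i)$, with $X_i=1$ in this last case.

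**Theorem 2.** *Let $c\in[\rho_b,1]$, and suppose that $\mathbb E[\min(X_i,c)\mid H_{i-1}]\ge\rho_b(1-\varepsilon_i)$ for all $i$. Put $\varepsilon=\frac1r\sum_i\varepsilon_i$. Then AdaptGreedy has expected ratio at least $1-\mathrm e^{\rho_b(\varepsilon-1)}$. With probability at least $1-\delta$, its ratio is at least $1-\mathrm e^{\rho_b(\varepsilon-1)+c\tau}$.*

The choice $c=1$ gives the expected bound of [10, Theorem 3]. The choice $c=\rho_b$ gives its worst-case bound $1-\mathrm e^{\rho_b(\varepsilon+\tau-1)}$; see Section 5 for the cap.

*Proof (Theorem 2).* Let the items be the sets of $b$ nodes. The state of an item is the feedback its cascade reveals, and $f$ counts activated nodes. Given a history with active set $A$, all edges from $A$ to its complement are dead, and the edges of $G-A$ keep their original law. Therefore

$$\Delta(S\mid h)=\sigma_{G-A}(S\setminus A).$$

This is nonnegative and does not increase as $A$ grows, and $M(H_{i-1})=\mathrm{OPT}_b(G_i)$. Apply Theorem 1 with the scores $\min(X_i,c)\in[0,c]$. ∎

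## 4 Instantiations of AdaptGreedy

### 4.1 A Batch Selector

In this subsection $G$ denotes the current residual graph, with $n>b$ nodes and $m$ edges. A random *RR-set* [2] consists of the nodes that reach a uniformly random node in a fresh sample of the live edges. By definition, it meets $S$ with probability $\mu(S)=\sigma_G(S)/n$.

Given a list of RR-sets, let $\operatorname{Cov}(S)$ count those that meet $S$. The greedy algorithm finds a $b$-set whose coverage is at least $\rho_b$ times the maximum [12]. With bucket queues, it takes time linear in $n$ plus the total size of the list.

**Algorithm Cover$(\gamma,\eta)$**, for $\gamma\in(0,1/4]$ and $\eta\in(0,1)$.

1. Set $K=\lceil\gamma^{-2}\ln(2n^{b+1}/\eta)\rceil$.
2. For $N=K,2K,4K,\dots$, draw $N$ fresh RR-sets and compute the greedy $b$-set $S$. Return $S$ as soon as $\operatorname{Cov}(S)\ge K$.

**Lemma 3.** *With probability at least $1-\eta$, Cover returns a set $S$ with $\sigma_G(S)\ge\rho_b(1-4\gamma)\,\mathrm{OPT}_b(G)$. Its expected running time is $O(K(m+n))$.*

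*Proof (Lemma 3).* The first greedy node covers at least $N/n$ sets. So there are at most $1+\lceil\log_2n\rceil\le n$ iterations.

For a fixed $S$ and $|s|\le1$, we have $\mathbb E\,\mathrm e^{s\operatorname{Cov}(S)}\le\exp(N\mu(S)(s+s^2))$. Taking $s=\pm\gamma$ in Markov's inequality shows that each side of

$$(1-\gamma)N\mu(S)-\gamma K\le\operatorname{Cov}(S)\le(1+\gamma)N\mu(S)+\gamma K\tag{3}$$

fails with probability at most $\mathrm e^{-\gamma^2K}\le\eta/(2n^{b+1})$.

Let $S^*$ be an optimal $b$-set and put $\mu^*=\mu(S^*)$. With probability at least $1-\eta$, in every iteration the upper bound holds for all $b$-sets and the lower bound holds for $S^*$. The returned set, with coverage $C\ge K$, then satisfies

$$(1+\gamma)N\mu(S)\ge(1-\gamma)C,\qquad(1-\gamma)N\mu^*\le C/\rho_b+\gamma K\le(1+\gamma)C/\rho_b.$$

Hence $\mu(S)/\mu^*\ge\rho_b\big(\frac{1-\gamma}{1+\gamma}\big)^2\ge\rho_b(1-4\gamma)$.

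Once $N\mu^*\ge4K$, the lower bound in (3) gives $\operatorname{Cov}(S^*)\ge2K$, which forces a stop because $\rho_b\ge1/2$. Each such iteration therefore stops with probability at least $3/4$. Since $N$ only doubles, the expected total number of samples is $O(K/\mu^*)$.

A node $v$ lies in an RR-set with probability $\mu(\{v\})\le\mu^*$. So generating a sample by reverse search, and processing it, costs $O(\mu^*(m+n))$ in expectation. The samples of an iteration are independent of the event that it is reached, so these two bounds multiply. Initializing the iterations adds $O(n\log n)=O(nK)$. ∎

### 4.2 AdaptGreedy Instantiated with Cover

**Theorem 3.** *Let $\varepsilon_i,\varepsilon,\delta\in(0,1)$, and let each round use fresh coins.*

1. *With Cover$(\varepsilon_i/8,\varepsilon_i/2)$ in round $i$, both conclusions of Theorem 2 hold with $c=\rho_b$. The expected running time is*
$$O\Big(\sum\nolimits_i\big(b\log n+\log\tfrac1{\varepsilon_i}\big)(m+n)/\varepsilon_i^2\Big).$$
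2. *With Cover$(\varepsilon/8,\varepsilon\delta/6)$ in every round, and for any $r\ge1$, the ratio is at least $1-\mathrm e^{\rho_b(\varepsilon-1)}$ with probability at least $1-\delta$. The expected running time is*
$$O\Big(\big(k\log n+r\log\tfrac1{\varepsilon\delta}\big)(m+n)/\varepsilon^2\Big).$$

Part 1 matches the bounds of [10, Theorem 6]. With $\varepsilon_i-\tau>0$ in place of $\varepsilon_i$, it matches those of [10, Theorem 7]. Part 2 removes the condition on $r$.

*Proof (Theorem 3).* The running times follow from Lemma 3. For part 1, the lemma also gives

$$\mathbb E[\min(X_i,\rho_b)\mid H_{i-1}]\ge\rho_b(1-\varepsilon_i/2)^2\ge\rho_b(1-\varepsilon_i).$$

For part 2, put $a=\rho_b(1-\varepsilon/2)$. Give round $i$ the score $a$ if $X_i\ge a$, and the score $0$ otherwise. Let $B$ be the fraction of rounds with score $0$. Lemma 3 holds on every residual graph, so $\tilde{\mathbb E}B\le\varepsilon\delta/6$. By Markov's inequality, $\tilde{\mathbb E}[B\mid\omega]\le\varepsilon/6$ with probability at least $1-\delta$. Since $Z\le\mathrm e^{-a+aB}\le\mathrm e^{-a}+aB$ and $\mathrm e^{-a}\ge1/3$, we then have

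$$Y\le\mathrm e^{-a}+\rho_b\varepsilon/6\le\mathrm e^{-a}(1+\rho_b\varepsilon/2)\le\mathrm e^{\rho_b(\varepsilon-1)}.$$

Lemma 2 finishes the proof. ∎

## 5 Claims in Previous Work

This section compares our statements with those of [10].

**Conditioning on the past.** The proof of [10, Theorem 2] applies the per-step guarantee conditionally on the whole decision tree built so far. That assumption implies (2) by averaging, so Theorem 1 assumes no more than that proof does. Equation (4) of [10], however, conditions only on the *unordered* set of observations.

This weaker hypothesis suffices for part 1 of Theorem 1. Replace the policy by one that draws each item afresh from its conditional law given the unordered observations, as in [5]. The new policy satisfies (2). By induction on the step, the law of the unordered observations is unchanged, and hence so is $\mathbb EF$.

The weaker hypothesis does not suffice for part 2. Take $r$ safe items worth $1$ each, and $r$ tickets that win independently with probability $10/r$. A single prize $r/10$ is paid if some selected ticket wins. Every unselected item has marginal gain $1$, except that tickets have gain $0$ after a win. So the utility is adaptive monotone and submodular, and $\mathrm{OPT}=r$. Consider two policies that take tickets in uniformly random order.

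- Policy A takes tickets until its 100th win, and safe items afterwards.
- Policy B takes tickets until its first win. At each later step it tosses a fair coin between a ticket and a safe item.

Use A with probability $w=(2r)^{-100}$, and B otherwise. Policy A scores $0$ only when it has seen tickets alone, with $1\le s<100$ winners among them. By drawing the winners last, B reaches any such set with at least $(2r)^{-s}$ times the probability that A does. So B has posterior probability at least $1/2$ there, and the unordered hypothesis holds with $\alpha_i=1/4$.

Whenever A is used, $F\le r/10+r\Pr[\text{at least 100 wins}]\le r/5$. But for $\delta=w/2$, the ratio in part 2 tends to $1-\mathrm e^{-1/4}>1/5$ as $r\to\infty$.

**The cap $\rho_b$.** The worst-case constant in [10, Theorem 3] comes from applying Theorem 2 there with $c_2-c_1=\rho_b$. A batch must therefore be credited with a ratio of at most $\rho_b$, as in our Theorem 2.

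Without the cap, that constant is wrong. Take $r=1$, $b=2$ and $\varepsilon_1=1/3$. Let $G$ be a large out-star with edge probabilities $1$, together with two isolated nodes. A selector that tosses a fair coin between an optimal pair and the isolated pair has expected ratio above $1/2=\rho_2(1-\varepsilon_1)$. For $\delta=\mathrm e^{-0.72}<1/2$, the claimed ratio is $1-\mathrm e^{-0.05}$. It is missed with probability $1/2$.

**The selector EPIC.** Theorem 4 of [10] asserts that EPIC (Algorithm 2 there) has expected ratio $\rho_b(1-\varepsilon)$. Its proof applies optional stopping to a sample mean, which is not a martingale. The assertion fails for $b=1$ and sufficiently small $\varepsilon$, as follows.

Take 20 nodes and two edges, $(u,v)$ with probability $0.99$ and $(v,u)$ with probability $0.98$. The optimal seed is $u$, and any other seed loses at least $1/199$ of its spread. An RR-set contains $v$ with probability $0.099$, equals $\{u\}$ with probability $0.001$, and equals each isolated singleton with probability $0.05$.

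In the notation of that algorithm, $\theta_0\sim a_i\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$. Iteration 8 uses lists $\mathcal R_1,\mathcal R_2$ of length $N=128\theta_0$. Consider the following event.

- The list $\mathcal R_1$ starts with $\{v\}$ and does not contain $\{u\}$.
- In $\mathcal R_1$, node $v$ has frequency $0.08+o(1)$, and each isolated node has frequency $0.92/18+o(1)$.
- In $\mathcal R_2$, node $v$ has frequency $0.12+o(1)$.

By Stirling's formula, this event has probability at least $\mathrm e^{-(D+o(1))N}$, where

$$D=0.08\ln\tfrac{0.08}{0.099}+0.92\ln\tfrac{0.92}{0.9}+0.12\ln\tfrac{0.12}{0.099}+0.88\ln\tfrac{0.88}{0.901}<0.006.$$

For small $\varepsilon$ this exceeds $\varepsilon^{0.8}$. On the event, $v$ covers more sets than $u$ in each of the first eight iterations. In iteration 8, if it is reached, EPIC selects $v$ and computes $F^u=0.08+o(1)$ and

$$F^l=\Big(\sqrt{0.12+\tfrac1{576}}-\tfrac1{16}\Big)^2-\tfrac1{2304}+o(1)>0.081.$$

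So it stops by then, with a seed other than $u$. Its expected ratio is at most $1-\varepsilon^{0.8}/199$, which is below $1-\varepsilon$ for small $\varepsilon$.

This example says nothing against EPIC at the accuracies used in practice. We leave open whether Theorems 6 and 7 of [10] hold for EPIC unchanged.

## 6 Related Work

### 6.1 Greedy Selection with Errors

Theorem 1 and AdaptGreedy are due to Huang et al. [10], building on [6, 7]. Hassidim and Singer [8] had earlier shown, in the non-adaptive setting, that steps that are greedy in expectation give high-probability guarantees. Tang [14] gives a short proof of an expected guarantee for a particular randomized adaptive greedy policy. That argument averages over the coins and gives no tail bound.

Our exponential-moment step is the classical one of Hoeffding [9] and Azuma [1]. Reweighting transitions by a value function is familiar from Doob's $h$-transform. The new ingredient, to our knowledge, is Lemma 2, which lets that classical step be applied along a single run.

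### 6.2 Non-Adaptive Influence Maximization

Cover is assembled from known ideas. RR-sets and the accounting of their cost come from Borgs et al. [2] and Tang et al. [15]. Sampling until a count reaches a threshold goes back to Dagum et al. [4], and was used for IM by Nguyen et al. [13]. Chen [3] identified a different stopping-time issue in the IMM algorithm. Recent algorithms [16, 17] remove the factor $b$ from the running time, at the price of a worse dependence on other parameters.

## 7 Conclusion and Future Work

The loss of an adaptive policy is at most the expectation of $\prod_i(1-\xi_i/r)$ along one tilted run. Both guarantees of [10] follow by taking moments of this product, and a first-moment argument gives the high-probability IM ratio for every number of batches. It would be interesting to find a similar inequality for matroid constraints or non-monotone utilities.
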